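# Multi-Player Bandits with Shareable Arms and Changing Players: A Dichotomy for Load Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player bandits with shareable arms, a player sees its arm's reward and a signal about the arm's load. Wang, Xie and Lui proposed two signals: the exact load (SDI), and one bit saying whether the arm is shared (SDA). Both give logarithmic regret for a fixed set of players. We show that they have polynomially different power when players arrive and leave unannounced, and we classify all signals that distinguish one player from two.

Suppose the set of players changes $S$ times in $T$ rounds, players are at least as numerous as arms, and they are never all replaced within a polylogarithmic window. If the signal differs at every two consecutive loads, the minimax regret is $\tilde\Theta(\sqrt T+S)$. For every other signal, including SDA, it is $\tilde\Theta(\sqrt{ST})$ once enough players are allowed. In particular, the parity of the load is as good as SDI. The faster rate needs no common clock, no permanent player and no knowledge of $S$. If either condition on the population is dropped, the rate is $\tilde\Theta(\sqrt{ST})$ for every signal.

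## 1 Introduction

In multi-player multi-armed bandits (MMAB), decentralized players learn to divide $K$ arms among themselves [Liu and Zhao, 2010; Anandkumar et al., 2011]. Wang, Xie and Lui [2022a] made the arms *shareable*: each arm serves several players, up to an unknown capacity. Their applications are edge servers and base stations.

An arm in their model also reports on its load. Under *sharing demand information* (SDI) it reveals how many players pulled it. Under *sharing demand awareness* (SDA) it reveals only whether more than one did. SDI performs better in their simulations, but both of their regret bounds are $O(\log T)$. This leaves a basic design question open: what should an arm report?

We answer this question for populations that change, as those of servers and base stations do. Silent departures are a known obstacle in MMAB. Dynamic Musical Chairs pays $\tilde O(\sqrt{ST})$ for $S$ arrivals and departures [Rosenski et al., 2016], and the algorithm of Fan et al. [2025] pays about $\sqrt T$ for each player who ever joins. Both must keep leaving a good allocation to check whether anything has changed.

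With shareable arms and the right signal, a change costs only $\mathrm{polylog}(T)$. There are two challenges.

**(1) Noticing changes at no cost.** Players exchange seats while keeping all loads fixed. Any missing player is then soon expected on a shared arm, where its absence alters the signal.

**(2) Keeping knowledge without a permanent leader.** Statistics must pass between short-lived players. Any of them may vanish in the middle of a message, and the resulting losses must not bias the estimates.

Call a signal *responsive* if it differs at every two consecutive loads. Our contributions are as follows.

- For every responsive signal, the *Rotation and Handover* (`RAH`) algorithm has regret $\tilde O(S+\min\{\sqrt T,1/\Delta\})$, where $\Delta$ is the gap of the optimal allocation. It requires at least $K$ players at all times and a polylogarithmic overlap between generations (Theorem 1).
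- Every non-responsive signal forces regret $\tilde\Omega(\sqrt{ST})$ under the same conditions, provided enough players are allowed. So does every signal when either condition is removed (Theorem 3). The *Periodic Roll Call* (`PRC`) algorithm matches these bounds (Theorem 2).
- Under SDA the regret is $\Omega(S^{2/3}T^{1/3})$ even if the arms are known and one player never leaves (Theorem 3(e)).

For example, with $S=\sqrt T$ changes the optimal rate is $T^{1/2}$ under SDI and $T^{3/4}$ under SDA.

## 2 Related Work

Shareable arms were introduced by Wang, Xie and Lui [2022a]. Centralized versions were studied by Wang, Xie and Lui [2022b] and Li et al. [2025], and a version without sensing by Hu and Pacchiano [2026]. These works keep the population fixed.

Changing populations have mostly been studied in the collision model [Avner and Mannor, 2014; Rosenski et al., 2016; Hanawal and Darak, 2018; Fan et al., 2025]. Boursier and Perchet [2019] obtain logarithmic regret when players arrive but never leave. In these works players do not outnumber arms. Our faster rate does not extend to that setting, since the proof of Theorem 3(d) applies to the collision model unchanged. Xu [2026] studies open systems in which every agent is compared with one globally best arm. We know of no earlier separation between SDI and SDA.

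Several of our tools are borrowed.

- Communication through collisions is due to Boursier and Perchet [2019].
- Interrupting a rotation to start a conversation comes from DPE1 [Wang et al., 2020] and `DPE-SDI` [Wang, Xie and Lui, 2022a]. We use the same event to detect departures.
- Our messages use beeps [Cornejo and Kuhn, 2010], Manchester coding and random access [Abramson, 1970].
- Waiting for two identical views follows the double collect of Afek et al. [1993].
- Plans are chosen as in combinatorial UCB [Chen et al., 2013].
- The lower bounds use the two-point method and a checking-versus-delay argument like that of Garivier and Moulines [2011].

## 3 Model Formulation

### 3.1 The Decision Model

There are $K\ge2$ arms and $T$ rounds. In round $t$ a set $P_t$ of $n_t\in\{1,\dots,M\}$ players is present, where $M\ge2$. Each player is present during one interval of rounds. The *schedule* $(P_t)$ is fixed in advance and unknown. The players in $P_1$ are *founders*.

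Arm $k$ has a capacity $m_k\in\{1,\dots,M\}$ and per-load rewards $X_{k,t}\in[0,1]$. These rewards are independent, and their law depends only on $k$ and has mean $\mu_k$. Capacities and laws are unknown.

Every present player pulls one arm. If $a_{k,t}$ players pull arm $k$, it yields
$$R_{k,t}=\min\{a_{k,t},m_k\}X_{k,t}.$$
Put $g(k,a)=\min\{a,m_k\}\mu_k$ and $f(\mathbf a)=\sum_kg(k,a_k)$. Let $f^*(n)$ be the maximum of $f$ over allocations of $n$ players. Let $\Delta_n$ be the difference between the best and second-best such allocation, which is zero in case of a tie. Set $\Delta=\min_t\Delta_{n_t}$.

A *change* is a round with $P_t\ne P_{t-1}$, and $S\in\{1,\dots,T\}$ bounds the number of changes. A schedule is

- **crowded** if $n_t\ge K$ for all $t$;
- **$W$-overlapping** if every interval of at most $W$ rounds has a player who is present throughout it.

### 3.2 Online Learning Problem

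A player on arm $k$ observes $R_{k,t}$ and a signal $\varphi(a_{k,t})$. Throughout, $\varphi$ is a known function on the positive integers with $\varphi(1)\ne\varphi(2)$.

We call $\varphi$ **responsive** if $\varphi(a)\ne\varphi(a+1)$ for all $a$. Otherwise it has a **plateau** at some $b\ge2$, meaning $\varphi(b)=\varphi(b+1)$. SDI, $\varphi(a)=a$, is responsive, and so is parity. SDA, $\varphi(a)=\mathbb 1\{a>1\}$, has a plateau at $2$.

Players run the same program with private coins and know $K$, $M$ and $T$. Founders know that they start in round 1. The regret is
$$\mathbb E[\mathrm{Reg}(T)]=\sum_{t=1}^T\mathbb E\big[f^*(n_t)-f(\mathbf a_t)\big].$$
The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $K$, $M$ and $\log T$.

## 4 Rotation and Handover for Responsive Feedback

### 4.1 Overview of the Design

`RAH` has an *initialization phase*, an *exploration-exploitation phase* and a *communication phase*. Time is divided into frames of $F$ rounds, starting at round 1. A newcomer first finds the frame boundaries. It then alternates between being a *caller*, who communicates, and a *worker*, who executes a *job*.

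> **Algorithm 1: `RAH`**
>
> 1. Draw a random ID and take a blank table of statistics. Unless a founder, find the frame boundaries (Section 4.2).
> 2. Be a caller until two consecutive frames yield the same set $Q$ of IDs (Section 4.4).
> 3. At the end of the second frame, *launch* the job determined by $Q$ and by the table held at the **start** of that frame (Section 4.3).
> 4. Work until the job ends, or *stop* at the first unexpected signal. Return to step 2 at the next frame boundary.

**Notations.** For a large absolute constant $C$, let
$$\Lambda=\lceil C\log(KMT)\rceil,\qquad q=\frac1{32M^2},\qquad B=2^{10}M^3\Lambda .$$
IDs have $\Lambda$ bits. A *block* is $B$ consecutive rounds.

**Listening and beeping.** A player *listens* by pulling arm 1 with probability $q$. It *beeps* by pulling arm 1 with probability $1/M$. In both cases it otherwise pulls a uniformly random other arm. Non-workers listen whenever they are not told to beep.

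A listener scores a *hit* if it pulls arm 1 and sees a signal other than $\varphi(1)$. It finds a set of $B$ rounds *loud* if it scores at least $4\Lambda$ hits in them, and *quiet* otherwise.

**Frames.** A frame consists of the following parts, in order:

1. a *wake-up* block;
2. a *data exchange*;
3. a *roll call*;
4. one *beacon* round, in which every synchronized non-worker beeps;
5. a *silence* as long as the first four parts together.

Workers ignore this division and follow their job.

### 4.2 Initialization Phase

A newcomer listens for $F$ rounds and discards what it sees. It listens for $BF$ more rounds and groups them by residue modulo $F$. It identifies the beacon as the loud residue that is followed cyclically by $F/2$ quiet residues. It becomes *synchronized* at the next frame boundary, at most $(B+2)F$ rounds after arrival. Founders are synchronized from round 1.

### 4.3 Exploration-Exploitation Phase

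**Tables.** For each *entry* $e=(k,a)$ with $1\le a\le M$, a table holds a record $(v_e,\hat g_e,\sigma_e)$, initially zero. These are a counter, an estimate and a running sum. The record's *level* and *width* are
$$\ell_e=\lfloor\log_2(v_e+1)\rfloor,\qquad w_e=4MB\,2^{-\ell_e}.$$
Write $V'\succeq V$ if every counter of table $V'$ is at least the corresponding counter of $V$. The entries of an allocation $\mathbf a$ are the pairs $(k,a_k)$ with $a_k>0$. Let $\hat f(\mathbf a)$ and $w(\mathbf a)$ be the sums of their estimates and widths.

**Plan.** Given a *roster* $Q$ and a table, the *plan* $\mathbf a$ maximizes $\hat f+3w$ over allocations of $|Q|$ players. All ties are broken by fixed rules. The plan is *certified* if
$$\hat f(\mathbf a)-w(\mathbf a)\ge\hat f(\mathbf a')+w(\mathbf a')\quad\text{for every other allocation }\mathbf a'\text{ of }|Q|\text{ players}.$$
A certified job has no scheduled end. Otherwise, the job's *target* is an entry of $\mathbf a$ with the smallest level $\ell$, and the job lasts $2^\ell$ frames.

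**Rotation.** In each frame the workers follow the same timetable of assignments of $Q$ to arms. Every assignment has loads $\mathbf a$.

If $|Q|>K$ and $\mathbf a$ occupies at least two arms, choose an arm $c$ with $a_c\ge2$ and another occupied arm $c'$. For all distinct $x,y,z\in Q$, the timetable then includes

- an assignment with $x,y$ on $c$ and $z$ on $c'$, and
- the same assignment with $y$ and $z$ exchanged.

This takes at most $2M^3\le F$ rounds. A worker on arm $k$ stops as soon as its signal differs from $\varphi(a_k)$.

**Recording.** The *recorder* is the player with the smallest ID on the target's arm in the timetable's first round. It takes that round's reward in every frame as a sample, rounded down to a multiple of $1/T$.

If the recorder completes the job, it advances the target's record from the launch table. It adds its $2^\ell$ samples to $\sigma_e$ and increments $v_e$. When this raises the level, $\sigma_e$ contains $4^\ell$ samples from $2^\ell$ jobs. The recorder then sets $\hat g_e=\sigma_e/4^\ell$ and $\sigma_e=0$. Its *report* consists of $Q$, $e$ and the advanced record.

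### 4.4 Communication Phase

**Exchanges.** An exchange of $s$-bit words has $3M\Lambda$ slots, each of $2s+1$ blocks. In each slot every caller transmits with probability $1/M$.

A transmitter encodes each bit by beeping in the first or the second block of a pair. It also beeps in the last block. A caller who is not transmitting accepts the decoded word if the last block is loud and each pair has exactly one loud block.

**One frame.** In the data exchange, a caller's word is its *packet*. This contains its ID and its table. It also contains a report if the caller completed a job as recorder in the previous frame. In the roll call, the word is the ID alone.

Let $H_i(j)$ consist of caller $i$ and the IDs it accepts in the roll call of frame $j$. At the end of the frame, $i$ merges

- the tables in the packets of $H_i(j)$, and
- those reports in these packets whose rosters lie inside $H_i(j)$.

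For each entry it keeps the record with the largest counter, breaking ties by sender ID and preferring a sender's table to its report. Reports enter tables only in this way. If any instruction is undefined, the player listens forever. This happens only outside the good event of Appendix A.1.

### 4.5 Regret Bound of `RAH`

A packet has $O(KM\Lambda)$ bits, so $F=O(KM^5\Lambda^3)$. Set
$$W_0=(B+6)F=O(KM^8\Lambda^4).$$

**Theorem 1.** *Let $\varphi$ be responsive. On every crowded $W_0$-overlapping schedule with at most $S$ changes, `RAH` satisfies*
$$\mathbb E[\mathrm{Reg}(T)]=O\Big(KMW_0\Big(S+\min\Big\{\sqrt{KMT},\ \frac{K^2M^2B}{\Delta}\Big\}\Big)\Big).$$

The proof is in Appendix A. The first term pays for recovering from changes. The second pays for learning, and it is paid only once, however often the population is replaced. Changes may occur in consecutive rounds and during any phase.

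## 5 Periodic Roll Call for General Feedback

Under SDA a worker may be unable to notice a change, so `PRC` checks at fixed times. It uses a common clock and the value of $S$.

Each *period* consists of one exchange followed by a play phase of $h=\lceil\sqrt{T/S}\rceil$ rounds. Everyone present at the start of a period is a caller. Later arrivals listen until the next period.

A player keeps a roster, a start index and a history, all initially blank. Its word contains its ID, roster and start index. It also contains the sum of its rewards in the last play phase, rounded down to a multiple of $1/T$. Let $H$ consist of its own ID and those in the accepted words.

1. If all words of $H$ carry roster $H$ and one common start index, append the last play phase to the history. For each entry of the last plan, store the sum reported by the smallest ID assigned to it. Otherwise, erase the history and set the start index to the current period.
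2. Set the roster to $H$. Let $\bar g_{e,r}$ be the mean reward per round in the last $r$ stored phases containing $e$, and put
$$I_e=\min\Big\{M,\ \min_r\Big(\bar g_{e,r}+2M\sqrt{\Lambda/(rh)}\Big)\Big\}.$$
3. Play the allocation of $|H|$ players that maximizes the sum of $I_e$ over its entries, seating players in order of ID.

**Theorem 2.** *For every $\varphi$ and every schedule with at most $S$ changes, `PRC` has regret $\tilde O(\sqrt{ST})$.*

The proof is in Appendix B.

## 6 Regret Lower Bounds & the Dichotomy

The following bounds hold even with a common clock, shared coins, IDs given in order of arrival, and knowledge of $S$ and $W$.

**Theorem 3.** *Let $M\ge2K$, $1\le S\le T$ and $1\le W\le T/16$. There is $c>0$, depending only on $K$, such that in each row below every algorithm has at least the stated regret on some instance and some schedule with at most $S$ changes.*

| | Signal | Schedule | Regret |
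|---|---|---|---|
| (a) | any | crowded, with a permanent player | $c(\sqrt T+S)$ |
| (b) | plateau at $b$, with $M\ge Kb+1$ | crowded, $W$-overlapping | $c\min\{\sqrt{ST},T/W\}$ |
| (c) | any | crowded | $c\sqrt{ST}$ |
| (d) | any | $W$-overlapping, $n_t\in\{K-1,K\}$ | $c\min\{\sqrt{ST},T/W\}$ |
| (e) | SDA, with $K\ge3$ | crowded, with a permanent player | $cS^{2/3}T^{1/3}$ |

*In (d) and (e), the instance may be revealed to the players.*

The proof is in Appendix C. In (b), a newcomer is invisible to players who fill every arm to capacity. They must either keep checking for it or leave without passing on what they know.

Since $T/W_0\ge\sqrt{ST}/W_0$, Theorems 1–3 give our main result.

**Theorem 4 (Dichotomy).** *Fix $K\ge2$, $\varphi$ and $M\ge2K$. If $\varphi$ is not responsive, assume $M\ge Kb+1$ for some plateau $b$. Allow a common clock and knowledge of $S$. Uniformly in $1\le S\le T$, the minimax regret over crowded $W_0$-overlapping schedules with at most $S$ changes is*
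$$\tilde\Theta\big(\sqrt T+S\big)\ \text{ if }\varphi\text{ is responsive},\qquad \tilde\Theta\big(\sqrt{ST}\big)\ \text{ otherwise}.$$
*The first rate is attained without the clock or knowledge of $S$. If crowdedness or overlap is dropped, the minimax regret is $\tilde\Theta(\sqrt{ST})$ for every $\varphi$.*

## 7 Conclusion

When players come and go, the value of a load signal depends on whether it reacts to one more player. SDI and parity do, and SDA does not. A system that can afford one feedback bit therefore gets the optimal rate by reporting parity.

Our rates are tight in $S$ and $T$ up to logarithms, but the factors in $K$, $M$ and $\log T$ are large and not optimized. The schedule is assumed not to react to rewards. For SDA with overlap much longer than $\sqrt{T/S}$, our upper and lower bounds do not match.

## A Regret Analysis of `RAH` (Theorem 1)

### A.1 The Good Event

Let $\mathcal G$ be the event that the following all hold.

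- **(G1)** All IDs are distinct.
- **(G2)** Suppose a player listens throughout a block, or a residue class of Section 4.2, with no worker present. It finds these rounds quiet if nobody beeps in them, and loud if somebody beeps in each of them.
- **(G3)** Every caller who stays throughout an exchange is the only transmitter in some slot.
- **(G4)** A worker stops no later than the $B$-th round of its job in which a non-worker is present.

**Lemma 1.** $\mathbb P(\mathcal G)\ge1-1/(MT)$.

*Proof.* There are at most $MT$ players, and two IDs coincide with probability $2^{-\Lambda}$.

For (G2), if nobody beeps, the conditional probability of a hit is at most $q\cdot Mq=\Lambda/B$. If somebody beeps, a hit occurs when the listener and that beeper are the only players on arm 1. This has probability at least
$$\frac qM\Big(1-\frac1M\Big)^{M-2}\ge\frac q{3M}>\frac{10\Lambda}B.$$
For adapted indicators $Z_i$ with conditional means $p_i$, the process $\exp(\lambda\sum Z_i-(e^\lambda-1)\sum p_i)$ is a supermartingale. Taking $\lambda=\pm1$ bounds each error probability by $e^{-2\Lambda}$.

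For (G3), a caller is the only transmitter in a slot with probability at least $1/(3M)$. It fails in all slots with probability at most $e^{-\Lambda}$.

For (G4), fix a non-worker and condition on the past and on everyone else's current arm. Since $K\le M$, the non-worker pulls the worker's arm with probability in $[q,1-q]$. The two possible loads are consecutive, so their signals differ and at least one is unexpected. The worker therefore survives $B$ such rounds with probability at most $(1-q)^B\le e^{-\Lambda}$.

It suffices to bound the first failure, before which frame boundaries are common by Lemma 2. A union bound over polynomially many events completes the proof. ∎

From now on we work on $\mathcal G$.

### A.2 Initialization and Communication Phases

**Lemma 2.**

1. *If a non-worker is present throughout a wake-up block, there is no worker in the rest of that frame.*
2. *Let $i$ be a caller present throughout frame $j$. Then $H_i(j)$ contains every such caller. Every member of $H_i(j)$ is a caller of frame $j$, and $i$ has its correct packet.*
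3. *Every newcomer who completes initialization finds the correct frame boundaries.*

*Proof.* We use induction on time, so all previously synchronized players have the correct boundaries. Part 1 follows from (G4).

For part 2, there are no workers during the two exchanges. Suppose $i$ accepts a word. The last block was loud, so some transmitter $x$ was present in it, and hence throughout the earlier blocks. In each pair, the block chosen by $x$ was loud. The accepted word is therefore that of $x$. Conversely, by (G2) and (G3), $i$ accepts the word of every other caller who stays throughout the exchange. Finally, anyone heard in the roll call stayed throughout the data exchange.

For part 3, a synchronized player is present in every round $t$. Indeed, a player present throughout the last $\min\{t,W_0\}$ rounds is a founder or has completed initialization.

After the newcomer's first $F$ rounds, part 1 shows that beacons and silences contain no workers. So the beacon residue is loud and the next $F/2$ residues are quiet. Any other loud residue precedes the beacon by fewer than $F/2$ rounds, and so fails the test. ∎

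**Lemma 3 (Agreement and handover).** *Suppose player $i$ launches at the end of frame $j$ with roster $Q$ and table $V$.*

1. *Everyone launching at that time uses $Q$ and $V$, and no earlier job has a worker left.*
2. *Every player who is present at that time and has ever been a caller belongs to $Q$ and holds a table $\succeq V$.*
3. *Every later launch uses a table $\succeq V$.*

*Proof.* We have $Q=H_i(j-1)=H_i(j)$. So every member of $Q$ was a caller in both frames and was present throughout frame $j-1$.

*Part 1.* Another launcher with roster $Q'$ heard all of $Q$ in frame $j-1$. Thus $Q\subseteq Q'$, and by symmetry $Q=Q'$. Both launch tables are the merge of the packets sent by $Q$ in frame $j-1$. Earlier workers have stopped by Lemma 2(1).

*Part 2.* Let $x$ be such a player. If $x$ is a caller in frame $j$, then $x\in H_i(j)=Q$. Otherwise $x$ began frame $j$ as a worker. No worker survived frame $j-1$, so $x$ launched at the end of that frame and was a caller in it. Hence $x\in H_i(j-1)=Q$.

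In either case $x$ was a caller throughout frame $j-1$, so $H_x(j-1)\supseteq Q$. It therefore merged every table and report that $i$ merged. A player's counters never decrease.

*Part 3.* We claim the following for every $r\ge j$: a player who is synchronized by the start of frame $r-1$ and present at the end of frame $r$ then holds a table $\succeq V$. Part 2 gives the case $r=j$.

For $r>j$, induction covers everyone except a player $x$ whose first frame as a caller is $r-1$. By part 2, this first frame cannot be $j$. Hence $r-2\ge j$.

Take a player $y$ who is present throughout the last $W_0$ rounds up to the end of frame $r$, or since round 1 if fewer have elapsed. Since $W_0=(B+6)F$, player $y$ was synchronized by the start of frame $r-3$. By induction it held a table $\succeq V$ at the end of frame $r-2$.

Player $x$ is a caller in both frames $r-1$ and $r$. If $y$ is not a caller in the first of them, it is stopped there and is a caller in the second. Thus $x$ merges the table of $y$, which proves the claim.

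Now consider a launch at the end of frame $r>j$. If $r=j+1$, the launcher was a caller in frame $j$, and part 2 applies to it. If $r\ge j+2$, choose $y$ as above. Part 2, applied to the new launch, puts $y$ in its roster. The launch table therefore merges the packet sent by $y$ in frame $r-1$, whose table is $\succeq V$. ∎

### A.3 Exploration-Exploitation Phase

Departures decide which reports survive. The next lemma shows that this selection does not bias the estimates. It is the reason the roll call is separate from the data exchange and carries no data.

**Lemma 4.** *Outside a further event of probability at most $1/(MT)$, every table used in a launch satisfies $|\hat g_e-g(e)|\le w_e$ for all $e$.*

*Proof.* At level 0 the claim follows from $w_e\ge M$. Fix $e=(k,a)$ and $\ell\ge0$, and consider estimates formed from jobs that target $e$ at level $\ell$.

*Loads.* If a report is merged, its whole roster $Q$ was heard after the job. So all of $Q$ was present throughout the job. The recorder did not stop, so by (G4) fewer than $B$ of the job's rounds contained a non-worker.

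In each remaining round, all present players are workers of this job, by Lemma 3(1). They are therefore exactly $Q$, and the loads are as planned. Hence at most $B$ of the job's $2^\ell$ samples have a wrong load.

*Selection.* Call round $t$ *marked* if a job targeting $e$ at level $\ell$ is running. This is determined before the round's rewards are drawn. We may thus replace $X_{k,t}$ in marked rounds by $Y_t$, where $(Y_t)$ is an independent copy of the arm's reward sequence. The law of the run is unchanged. Let $\tau$ be the first launch from a table in which $e$ has level above $\ell$, or $T$ if there is none.

Define a *shadow run* with the same coins, indexed by player and round, and with the original rewards $X$. It differs from the real run in four ways.

- Nobody transmits in data exchanges. Each caller is handed the packets of its set $H_i(j)$.
- Newcomers are handed the frame boundaries when their listening ends.
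- Level-$\ell$ samples of $e$ are stored as lists of round indices, without their values.
- The run halts at its first launch from a table in which $e$ has level above $\ell$.

The shadow run does not depend on $Y$. On $\mathcal G$, the two runs have the same roles, rosters, jobs and sample rounds up to $\tau$. This follows by induction on time from three facts.

1. By Lemma 2, transmissions in a data exchange meet no workers, and the real run delivers the packets and boundaries that the shadow run hands out.
2. Merges compare only counters and IDs.
3. No plan before $\tau$ uses a level-$\ell$ sample of $e$.

The shadow run forms at most $MT$ complete lists, each consisting of $4^\ell$ distinct rounds. Condition on the shadow run and apply Hoeffding's inequality. Except with probability $2MTe^{-2\Lambda}$, the average of $Y$ over every such list is within $\sqrt\Lambda\,2^{-\ell}$ of $\mu_k$. By Lemma 3(3), no job targets $e$ at level $\ell$ after $\tau$. So these lists include all those of the real run.

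Adding the sampling, load and rounding errors gives
$$|\hat g_e-g(e)|\le M\sqrt\Lambda\,2^{-\ell}+MB\,2^{-\ell}+\frac1T\le4MB\,2^{-(\ell+1)}.$$
This is the width at level $\ell+1$. A union bound over $e$ and $\ell$ finishes the proof. ∎

Assume from now on that the conclusion of Lemma 4 holds. The *gap* of a job with roster $Q$ and plan $\mathbf a$ is $f^*(|Q|)-f(\mathbf a)$.

**Lemma 5.** *A certified job has gap zero. An uncertified job at level $\ell$ has gap at most $16KMB\,2^{-\ell}$ and satisfies $\Delta_{|Q|}<24KMB\,2^{-\ell}$.*

*Proof.* The first statement follows from $|\hat f-f|\le w$. For the second, the choice of $\mathbf a$ gives
$$f^*(|Q|)\le\hat f(\mathbf a)+3w(\mathbf a)\le f(\mathbf a)+4w(\mathbf a),$$
and the choice of target gives $w(\mathbf a)\le4KMB\,2^{-\ell}$.

Suppose $\Delta_{|Q|}\ge6w(\mathbf a)$. Then $\mathbf a$ is optimal, and every other allocation $\mathbf a'$ satisfies
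$$\begin{aligned}\hat f(\mathbf a')+w(\mathbf a')&=\tfrac12\big(\hat f(\mathbf a')+3w(\mathbf a')\big)+\tfrac12\big(\hat f(\mathbf a')-w(\mathbf a')\big)\\&\le\tfrac12\big(\hat f(\mathbf a)+3w(\mathbf a)\big)+\tfrac12\big(\hat f(\mathbf a)+w(\mathbf a)-\Delta_{|Q|}\big)\\&\le\hat f(\mathbf a)-w(\mathbf a).\end{aligned}$$
So the plan would be certified. ∎

In particular, a job's gap times its duration is at most $16KMBF$, whatever its level.

**Lemma 6 (Departures are noticed or harmless).** *Suppose the population $P$ is constant during a frame, all its members are workers, and none stops. Then each round of the frame costs at most the job's gap.*

*Proof.* We have $P\subseteq Q$, and the case $P=Q$ is clear. Otherwise $|Q|>|P|\ge K\ge2$.

Suppose the plan occupies at least two arms. Choose distinct $x,y\in P$ and $z\in Q\setminus P$. In the two timetable rounds for this triple, $x$ is on the same arm and its actual loads differ by exactly one. By responsiveness one of the two signals is unexpected. So $x$ stops, a contradiction.

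Hence the plan uses a single arm $c$. Add one player to arm $c$ in an optimal allocation of $n$ players. Concavity of $g(c,\cdot)$ gives
$$f^*(n+1)\ge f^*(n)+g(c,n+1)-g(c,n).$$
Thus $f^*(n)-g(c,n)$ is nondecreasing in $n$, and its value at $|P|$ is at most the gap. ∎

### A.4 Summing the Regret

A *stretch* is a maximal sequence of consecutive complete frames over which the population is constant. There are at most $S+1$ stretches and at most $S+1$ frames outside them. Each frame costs at most $MF$.

Fix a stretch with population $P$, and charge its first $B+3$ frames in full. Everyone is synchronized by the start of the last of these.

**The inherited job.** Next there may be frames in which everyone works and nobody stops. They belong to one job. By Lemmas 5 and 6 they cost at most $16KMBF$ in total. After at most one further frame, some frame $j$ has a caller, unless the stretch has ended.

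**Recovery.** Let $C_r$ be the set of callers in frame $r$. Within the stretch, each of them hears exactly $C_r$. If $C_r\ne\emptyset$, all other players are stopped in frame $r$, and the callers launch exactly when $C_r=C_{r-1}$. Hence
$$C_{r+1}=\begin{cases}P\setminus C_r&\text{if }C_r=C_{r-1},\\ P&\text{otherwise.}\end{cases}$$
There are three cases.

- If $C_j=C_{j-1}=P$, everyone launches at the end of frame $j$.
- If $C_j\ne C_{j-1}$, then $C_{j+1}=P$, and everyone launches by the end of frame $j+2$.
- If $C_j=C_{j-1}\ne P$, the next three sets are $P\setminus C_j$, $P$ and $P$.

So within four frames all players launch together with roster $P$.

**Regular jobs.** From then until the stretch ends, nobody stops. Each finite job is followed by two frames of communication. Its report is merged in the first, and the next job is launched at the end of the second. A job and these two frames cost $O(KMBF)$.

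Call such a job *productive* if the next launch also lies in the stretch. At most one regular job per stretch is not productive. After a productive job, the next launch table has a larger counter at the target. By Lemma 3(3), so does every later launch table.

Productive jobs therefore have distinct pairs of target and counter over the entire horizon. At level $\ell$ there are at most $KM2^\ell$ of them. There are also at most $T2^{-\ell}$, since each lasts $2^\ell$ frames. By Lemma 5, only levels with $2^\ell<24KMB/\Delta$ occur. Their total number is thus
$$N=O\big(\min\{\sqrt{KMT},\ K^2M^2B/\Delta\}\big).$$

The regret on the good events is $O(KMBF(S+N))$. The failure events of Lemmas 1 and 4 contribute at most $2$. Since $BF\le W_0$, Theorem 1 follows. ∎

## B Regret Analysis of `PRC` (Theorem 2)

Conditions (G1)–(G3), and the analysis of exchanges in Lemma 2, require neither responsiveness nor crowdedness. So, with probability at least $1-1/(MT)$, every accepted word is genuine and all callers who stay throughout an exchange hear one another.

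**Consistency.** Two players with the same roster and start index in a period have the same history and plan. If the start index is the current period, both histories are empty. Otherwise both players had that roster and start index in the previous period. By induction they had the same history, and they append data from the same words.

**Optimism.** Suppose a player appends a phase. All members of its roster were present throughout that phase and, by consistency, followed the same plan. Any other players could only increase the loads. So the stored sum for $(k,a)$ is at least $\min\{a,m_k\}\sum_tX_{k,t}-1/T$.

Fix a player, an entry $e=(k,a)$, a starting period and a number $r$. Consider the first $r$ phases from that period onward in which the player's plan contains $e$. Each is selected before its rewards are drawn. By the Azuma–Hoeffding inequality, the average of $X_{k,t}$ over them is within $\sqrt{\Lambda/(rh)}$ of $\mu_k$, except with probability $2e^{-2\Lambda}$.

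A history consists of consecutive periods, so a union bound covers every $\bar g_{e,r}$. Hence $I_e\ge g(e)$ always. If the last $r$ phases containing $e$ had the planned loads, then also
$$I_e\le g(e)+3M\sqrt{\Lambda/(rh)}.$$

**Regret.** Take a maximal sequence of complete periods with constant population, of total length $T_j$. In its first period everyone hears the same words, and so obtains the same roster and start index. Nobody erases afterwards, and all loads are as planned.

By optimism, a play round costs at most the sum of $I_e-g(e)$ over the plan's entries. Summing over the $KM$ entries, the play phases of this sequence cost at most
$$KM\Big(Mh+\sum_{1\le r\le T_j/h}3Mh\sqrt{\frac{\Lambda}{rh}}\Big)=O\big(KM^2(h+\sqrt{\Lambda T_j})\big).$$
There are at most $S+1$ such sequences, so $\sum_j\sqrt{T_j}\le\sqrt{(S+1)T}$. At most $S+1$ periods lie outside them. There are at most $T/h+1$ exchanges, each costing $\tilde O(1)$. The total is
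$$\tilde O\big(Sh+\sqrt{ST}+T/h\big)=\tilde O\big(\sqrt{ST}\big).\qquad∎$$

## C Proofs of the Lower Bounds (Theorem 3)

We use random schedules, independent of all coins and rewards. Averaging then yields a fixed schedule. After the last episode of each construction, the population stays unchanged.

### C.1 Two Tools

Given integers $b\ge2$ and $L\ge1$, put $\delta=1/(28\sqrt L)$. In the instances $\nu_+$ and $\nu_-$, all capacities equal $b$. Arms 1 and 2 are Bernoulli with means $\frac12\pm\delta$ and $\frac12\mp\delta$. All other arms have $X_{k,t}=1$.

**Lemma 7 (Cost of relearning).**

1. *The laws of the per-load rewards over $2L$ rounds under $\nu_+$ and $\nu_-$ are within total variation distance $1/4$.*
2. *Suppose $Kb-1$ players act for $L$ rounds, and the laws of their actions under $\nu_\pm$ are within total variation distance $3/4$. Then their two expected regrets sum to at least $\sqrt L/56$.*

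*Proof.* The KL divergence per round is at most $8\delta^2/(\frac14-\delta^2)\le43\delta^2$. Pinsker's inequality bounds the distance by $\sqrt{43L}\,\delta\le1/4$.

For part 2, let $f_0$ be the reward function with $\delta=0$. Then $f_++f_-=2f_0$, while $f_\pm^*(Kb-1)=f_0^*(Kb-1)+\delta$. So the two regrets of any allocation sum to at least $2\delta$. The two action laws have common mass at least $1/4$, which gives a total of at least $\delta L/2$. ∎

For the second tool, an *episode* contains $J$ consecutive windows, where $J$ is a multiple of 8. The population is constant from the start of the episode until the start of a uniformly random window $U$, when it changes. The *null run* has the same past, coins and rewards, but its population stays constant throughout the episode.

**Lemma 8 (Cost of checking).** *Suppose every allocation of the initial population other than $\mathbf a^\circ$ costs at least $\gamma$. Then either the episode's expected regret is at least $\gamma J/64$, or with probability at least $3/4$ the null run plays $\mathbf a^\circ$ throughout window $U$.*

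*Proof.* Let $p_j$ be the probability that the null run deviates from $\mathbf a^\circ$ in window $j$. The null run is independent of $U$ and equals the real run before window $U$. So the regret is at least
$$\gamma\sum_j\mathbb P(U>j)\,p_j\ge\frac\gamma8\sum_{j\le7J/8}p_j.$$
If the last sum is at least $J/8$, the first alternative holds. Otherwise $\frac1J\sum_jp_j\le\frac18+\frac18$. ∎

### C.2 Parts (a) and (c)

Use $\nu_\pm$ with $b=2$ and $2K-1$ players. With no changes and $L=T$, Lemma 7 gives regret $\Omega(\sqrt T)$.

For (c), take $L=\lfloor T/S\rfloor$ and use $S$ successive disjoint populations, each for $L$ rounds. Each population sees only rewards from its own rounds. Lemma 7 applies to each and gives $\Omega(S\sqrt L)=\Omega(\sqrt{ST})$.

For the term $S$ in (a), let one uniformly random arm have capacity $M$ and per-load reward 1. Let all other arms pay zero. Keep $K$ players, and replace one non-permanent player in each of $\min\{S,T-1\}$ rounds. A newcomer's first pull misses the good arm with probability at least $1/2$, and each miss costs 1. The larger of this bound and $\Omega(\sqrt T)$ gives (a).

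### C.3 Part (b)

For $S<3$, use (a). Otherwise set
$$E=\min\Big\{\Big\lfloor\frac S3\Big\rfloor,\Big\lfloor\frac T{16W}\Big\rfloor\Big\},\qquad J=8\Big\lfloor\frac T{16WE}\Big\rfloor,\qquad L=JW.$$
Then $T/4\le EL\le T/2$. Use $\nu_\pm$ with the plateau value $b$, and run $E$ episodes of $2L$ rounds.

**Schedule.** An episode starts with $Kb$ players, and its first half consists of $J$ windows of $W$ rounds.

1. At the start of window $U$ one player, the *heir*, arrives.
2. At the end of that window the $Kb$ old players leave and $Kb-2$ new ones arrive.
3. At the start of the next episode one more player arrives.

This schedule is crowded and has at most $3E\le S$ changes. The heir is present throughout every interval of at most $W$ rounds that spans the replacement. Other such intervals contain no departure. So the schedule is $W$-overlapping.

**One episode.** Apply Lemma 8 with $\mathbf a^\circ=(b,\dots,b)$ and $\gamma=1/4$. If its first alternative holds under either instance, the episode's two regrets sum to at least $J/256$.

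Otherwise, under each instance, the null run plays $\mathbf a^\circ$ throughout window $U$ with probability at least $3/4$. Loads $b$ and $b+1$ give the same reward and the same signal. On this event, induction on the rounds shows that the old players see and do the same things as in the null run. Whichever arm $k$ the heir pulls, it sees $bX_{k,t}$ and $\varphi(b)$.

Thus, with probability at least $3/4$ under each instance, the actions in the $L$ rounds after the replacement equal one fixed function. Its arguments are $U$, the coins, and the per-load rewards in the $W+L\le2L$ rounds starting at the heir's arrival.

By Lemma 7(1), the two laws of these actions are within distance $\frac14+\frac14+\frac14$. By Lemma 7(2), the episode's two regrets sum to at least $\sqrt L/56$.

**Total.** Summing over episodes, one of the instances has regret
$$\Omega\big(\min\{EJ,\,E\sqrt L\}\big)=\Omega\big(\min\{T/W,\,\sqrt{ET}\}\big)=\Omega\big(\min\{T/W,\,\sqrt{ST}\}\big).$$

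### C.4 Parts (d) and (e)

Arms $1,\dots,K-1$ have capacity 1 and per-load reward 1. The other parameters are as follows.

| | (d) | (e) |
|---|---|---|
| Episodes $E$ | $\min\{\lceil S/2\rceil,\lfloor T/(16W)\rfloor\}$ | $\min\{\lceil S/2\rceil,\lfloor T/16\rfloor\}$ |
| Window length $h$ | $\lfloor(T/(16E))^{1/2}\rfloor$ | $\lfloor(T/(16E))^{1/3}\rfloor$ |
| Windows $J$ | $8h$ | $8h^2$ |
| Arm $K$ | capacity 1, constant reward $\varepsilon=\frac12$ | capacity 3, Bernoulli mean $\varepsilon=\frac1{4h}$ |
| Players $n$ | $K$ | $K+2$ |

The optimal allocation of $n$ players is $\mathbf a^\circ=(1,\dots,1,m_K)$. Every other allocation costs at least $\varepsilon$.

**Schedule.** An episode has $2Jh$ rounds, and its second half consists of the $J$ windows. At the start of window $U$, a uniformly random eligible player $z$ leaves. In (d) everyone is eligible. In (e) everyone except one fixed founder is eligible. A replacement arrives at the start of the next episode.

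There are $2E-1\le S$ changes. In (d), each departure is preceded by $Jh\ge W$ rounds with the same $n\ge2$ players, so the schedule is $W$-overlapping. In (e) it is crowded and has a permanent player.

**One episode.** By Lemma 8, either the episode costs at least $\varepsilon J/64\ge h/32$, or the null run plays $\mathbf a^\circ$ throughout window $U$ with probability at least $3/4$. In the second case let $\mathcal A$ be this event. In (e), also require that $X_{K,t}=0$ throughout the window. Then $\mathbb P(\mathcal A)\ge1/2$, and $z$ is uniform among the eligible players given $U$ and the null run.

On $\mathcal A$, the departure changes nobody's observations during the window. In (d), every player is alone on its arm. In (e), the only shared arm pays zero and keeps at least two players, so its SDA bit is unchanged. The remaining players therefore act as in the null run.

In each round of the window, the null run has an eligible player on one of the arms $1,\dots,K-1$. In (e) this uses $K\ge3$. With conditional probability at least $1/n$ that player is $z$, and the round then costs $1-\varepsilon\ge1/2$. The episode thus costs at least $h/(4n)$.

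**Total.** The regret is $\Omega(Eh/n)$. Up to a factor depending only on $K$, this is at least $\min\{\sqrt{ST},T/W\}$ in (d) and $S^{2/3}T^{1/3}$ in (e). ∎
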